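# Depth, Width, and the Limits of Parts-Based Testing in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang et al. (2011) showed that, for a fixed number of parts seen at increasing resolution, a sequence of local tests linked by context has nearly optimal ROC performance and is exponentially better than template matching. We show that the comparison can reverse when the hierarchy grows. We use their model, with binary variables on a tree and $n$ Gaussian pixels per leaf. Let the tree have growing depth $d$ and fixed branching number $b$, and let each child of an absent parent be absent with fixed probability $q$. If $bq>1$, their fixed-order test passes from chance to optimal performance at a sharp threshold $n=\kappa_*d$, which we determine. Below a smaller multiple of $d$, every data-independent order of testing performs at chance, as does the depth-first order that gives the image its highest score. Yet if $bq^2>1$, template matching is asymptotically optimal with one pixel per leaf. We analyze their greedy saliency rule in hierarchies of fixed depth whose lowest level has $b=N$ and $q=N^{-\gamma}$, with $1/3<\gamma<1/2$. There one pixel per leaf suffices for a template, the threshold for fixed-order testing is $2\gamma\log N$, and the threshold for saliency is $N^{1-\gamma}$.

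**Keywords** Context · Hierarchy · Parts · Saliency · ROC performance · Lower bounds · Branching processes

## 1 Introduction

Asch (1946) read the same six personality traits to two groups of listeners. One group heard the favorable traits first, and the other heard them last. The first group formed the kinder impression. Once a few items had suggested an interpretation, the later ones had little power to overturn it.

A vision system that uses context faces a similar risk. Each confirmed part of an object makes the next part more plausible, so less evidence is demanded for it. After enough confirmations, the remaining pixels hardly count. We will measure the cost of this effect.

**Parts, Templates, and Context** Chang et al. (2011; see also Zhang 2009) compared two substitutes for the optimal test for an object. Template matching pools all the pixels, as though the object were either wholly present or wholly absent. Parts-based testing visits the parts in turn, evaluating each under a prior that presumes the earlier ones are present. For a fixed set of parts and increasing resolution, they proved that parts-based testing comes within a constant factor of the optimal area above the ROC curve, while template matching is exponentially worse.

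Their experiments indicated that context helps, that visiting the most salient parts first helps further, and that a recursive version works in a small hierarchy. Whether the comparisons survive in more complex compositional models was left as a speculation. We show that they fail in larger instances of the same hierarchy, with the model known exactly.

The reason is that context weights each elementary part by roughly the probability that it is the *first* missing one. Those weights are very uneven. When many parts are missing, each contributing a little evidence, the noise in a few heavily weighted parts hides the rest.

**Related Work** The latent variables form a Markov chain on a tree. The success of a simple count when $bq^2>1$ is the phenomenon of Kesten and Stigum (1966), studied with noisy leaves by Janson and Mossel (2004). We claim no novelty for that side of the comparison. Arias-Castro et al. (2008) and Singh et al. (2010) study the detection of weak tree-structured signals in Gaussian noise.

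The closest lower bound that we know is that of Jain et al. (2019). For the binary symmetric channel, they show that message passing with bounded memory fails near the Kesten–Stigum threshold. The tests studied here use exact real numbers. At fixed resolution, our bounds for data-independent orders apply to every $b\ge2$ and $0<q<1$, however far above that threshold.

Section 2 defines the model and gives the sharp threshold for fixed-order testing. Section 3 shows how little can be gained by reordering, and Sect. 4 treats greedy saliency in wide hierarchies. Section 5 concludes. The proofs are in the appendices.

## 2 A Hierarchical World of Parts and Objects

Take a rooted tree of depth $d$ with $M$ leaves, in which each vertex at depth $i-1$ has $b_i\ge2$ children. A vertex $v$ is present ($Z_v=1$) or absent ($Z_v=0$). The root is the object $\mathcal O$. It is present with probability $\alpha\in(0,1)$, and we write $\omega=(1-\alpha)/\alpha$.

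All children of a present vertex are present. The children of an absent vertex at depth $i-1$ are independently present with probability $p_i\in(0,1)$ and absent with probability $q_i=1-p_i$. The hierarchy is *regular* if $b_i=b$ and $p_i=p$ at every level. In that case we put

$$q=1-p,\qquad \rho=1-p^b,\qquad \sigma=1+p^2+\dots+p^{2(b-1)}.$$

Each leaf $\ell$ has its own support $S^\ell$ of $n\ge1$ pixels. Given the latent variables, the pixels are independent, with distribution $N(Z_\ell,1)$ on $S^\ell$. This is the model in Sect. 4 of Chang et al. (2011), where $d=2$, $b_1=b_2=3$, $p_1=0.1$ and $p_2=0.2$. The data enter through the likelihood ratios for absence,

$$r_\ell=\exp\Big(\frac n2-\sum_{s\in S^\ell}x_s\Big).$$

**ROC Performance** Let $P_1$ and $P_0$ be the distributions given $\mathcal O=1$ and $\mathcal O=0$. Let $\mathcal A_{\mathcal S}$ be the area above the ROC curve of the tests $\mathcal S>t$. It is the probability that a sample from $P_0$ outscores an independent sample from $P_1$, with ties counted as one half.

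Write $D$ for the set of absent leaves. Given $D=\emptyset$, the image has distribution $P_1$. Hence $\mathcal A_{\mathcal S}\ge\frac12P_0(D=\emptyset)$ for every statistic, including the optimal one. Along a sequence of models, we call $\mathcal S$ *asymptotically optimal* if

$$\mathcal A_{\mathcal S}-\tfrac12P_0(D=\emptyset)\to0,$$

and *blind* if

$$\operatorname{adv}(\mathcal S)\doteq\sup_t|P_1(\mathcal S>t)-P_0(\mathcal S>t)|\to0.$$

The ROC curve of a blind statistic converges to the diagonal, so $\mathcal A_{\mathcal S}\to1/2$.

**Template Matching** The template statistic $\mathcal S_T$ compares "all present" with "all absent." It is a strictly decreasing function of $\sum_\ell\log r_\ell$.

**Testing for Parts** A *schedule* $\pi$ is an ordering of all the vertices in which each vertex comes after its children. Its statistic is

$$\mathcal S_\pi=\prod_v P\big(Z_v=1\mid\text{all earlier vertices present; the pixels of }v\text{, if }v\text{ is a leaf}\big).$$

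Let $\theta_v$ be the prior odds against $v$, given that all earlier vertices are present. Then

$$-\log\mathcal S_\pi=\sum_{v\text{ internal}}\log(1+\theta_v)+U,\qquad U=\sum_\ell\log(1+\theta_\ell r_\ell).\tag{1}$$

Let $w_v$ be the $P_0$-probability that $v$ is the first absent vertex of the schedule, so that $\sum_vw_v=1$. Bayes' formula gives $\theta_v=\omega w_v/(1+\omega\sum_{u\text{ after }v}w_u)$. This and the chain rule yield

$$(1-\alpha)w_v\le\theta_v\le\omega w_v,\qquad\prod_v(1+\theta_v)=\frac1\alpha.\tag{2}$$

A *depth-first* schedule finishes the subtree of one child before starting the next. It gives each leaf an address $(a_1,\dots,a_d)$, which lists the positions, among their siblings, of the vertices on the path to that leaf. Using the parameters of the relevant level, put

$$c_j=qp^{j-1},\qquad f_j(\theta)=\frac{\theta c_j}{1+\theta p^j}.$$

The leaf at address $a$ has $w_\ell=\prod_ic_{a_i}$ and $\theta_\ell=f_{a_d}\circ\dots\circ f_{a_1}(\omega)$. Thus $U=U_{\rm root}(\omega)$, where

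$$U_\ell(\theta)=\log(1+\theta r_\ell),\qquad U_v(\theta)=\sum_jU_{u_j}(f_j(\theta)),\tag{3}$$

and $u_j$ is the $j$th child of $v$ to be visited. The internal sum in (1) is the same for all depth-first schedules. We consider three ways of choosing one:

- $\mathcal S_P$ visits the children in a fixed order. This is the statistic (53)–(56) of Chang et al. (2011).
- $\mathcal S_Q$ chooses $u_j$ to minimize $U_u(f_j(\theta))$ among the unused children $u$, breaking ties in a fixed order. This is the greedy saliency rule of their Appendix B.
- $\mathcal S_{\max}$ is the maximum of $\mathcal S_\pi$ over all depth-first schedules. It replaces the greedy search with an exhaustive one.

We also consider the context-free product $\mathcal S'_P=\prod_\ell P(Z_\ell=1\mid x_{S^\ell})$, the analog of their equation (11).

**Deep Limit** For a regular hierarchy with $bq>1$, let $\Psi(s)=\log\sum_{j=1}^bc_j^s$. For $\kappa\ge0$, define

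$$\Lambda(s)=\Psi(s)+\frac{\kappa s(s-1)}2,\qquad\tilde\Lambda(s)=\Psi(s)+\log q+\frac{\kappa s(s+1)}2,$$

$$\nu(\kappa)=\min_{0<s\le2}\frac{\Lambda(s)}s,\qquad\mu(\kappa)=\min_{0<s\le1}\frac{\tilde\Lambda(s)}s.$$

**Theorem 1** *In a regular hierarchy, fix $\alpha$, $b$ and $p$ with $bq>1$. The equation $\mu(\kappa)=\nu(\kappa)$ has a unique solution $\kappa_*$, and $\kappa_*>0$. As $d\to\infty$, with $n=n(d)\ge1$:*

1. *$\mathcal S_P$ is blind if $\limsup n/d<\kappa_*$;*
2. *$\mathcal S_P$ is asymptotically optimal if $\liminf n/d>\kappa_*$;*
3. *if $bq^2>1$, then $\mathcal S_T$ is asymptotically optimal for every sequence $n(d)$, and $\mathcal S'_P$ is asymptotically optimal for every fixed $n$.*

**Remarks**

1. Put $H(s)=\Psi(s)-s\Psi'(s)$ and $\kappa_0=\log(\sigma/\rho^2)$. Suppose that $H(2)\ge2\kappa_0$ and $H(1)+\log q\ge\kappa_0/2$. Then at $\kappa=\kappa_0$ both minima occur at the right endpoints, and
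$$\kappa_*=\log\frac{1+p^2+\dots+p^{2(b-1)}}{(1-p^b)^2}.$$
This applies to $(b,p)=(3,0.2)$, where $\kappa_*\approx0.057$, and to $(5,0.5)$, where $\kappa_*\approx0.35$.
2. For $(b,p)=(3,0.2)$ and any fixed resolution, the area above the ROC curve tends to $1/2$ for $\mathcal S_P$. For the template it tends to the optimal value, about $0.0044$.
3. The statistics $\mathcal S_P$ and $\mathcal S'_P$ use the same local likelihood ratios. When $bq^2>1$ and $n$ is fixed, adding context turns an asymptotically optimal test into a blind one.

The proof, in Appendix A, compares the fluctuations of $U$, governed by $\nu$, with the displacement caused by absent leaves, governed by $\mu$.

## 3 Other Orders of Testing

One might hope to even out the weights by interleaving subtrees, or by postponing the internal vertices. The following inequality limits all such attempts.

**Proposition** *In a regular hierarchy, every schedule satisfies*

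$$\sum_\ell w_\ell\ge\rho^d,\qquad\sum_\ell w_\ell^2\ge(q^2\sigma)^d.\tag{4}$$

*Depth-first schedules attain both bounds.*

A given leaf is absent with probability $q^d$ under $P_0$. By (4), the Euclidean norm of the weights always exceeds this by a factor of at least $\sigma^{d/2}$. This leads to a bound that holds at every depth.

**Theorem 2** *There is an absolute constant $C$ such that, for every regular hierarchy, every $n\ge1$, and every schedule $\pi$ chosen independently of the data,*

$$\operatorname{adv}(\mathcal S_\pi)\le C\left(\frac{\log(1/\alpha)}{1-\alpha}\right)^{1/2}e^{3n/4}\,\sigma^{-d/4}.$$

*In particular, for fixed $\alpha$, $b$ and $p$, all such statistics are blind as $d\to\infty$ if $\limsup n/d<\frac13\log\sigma$.*

The same order of resolution is needed if each image is assigned its most favorable depth-first schedule.

**Theorem 3** *In a regular hierarchy, fix $\alpha$, $b$ and $p$, and let $d\to\infty$.*

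1. *$\mathcal S_{\max}$ is blind if $\kappa=\limsup n/d$ satisfies $\frac32\kappa+2\sqrt{\kappa\log b}<\log(1/\rho)$.*
2. *If $n=o(d)$, then $\mathcal S_\pi\to\alpha$ in probability under both $P_0$ and $P_1$, simultaneously for all depth-first schedules. In particular, $\mathcal S_Q\to\alpha$.*

**Remarks**

1. The linear dependence on $d$ is exact. By Lemma 1(c) below, $\mathcal S_{\max}$, $\mathcal S_Q$ and all the statistics of Theorem 2 are asymptotically optimal once $n\ge C(b,p)\,d$.
2. Part 2 also limits early stopping. For a fixed threshold $t<\alpha$, with probability tending to one the sequential test runs to completion and accepts, whether or not the object is present. For a fixed $t>\alpha$, it rejects with probability tending to one.
3. Part 2 does not show that $\mathcal S_Q$ is blind, since thresholds could approach $\alpha$ as $d$ grows. We have not determined the ROC curve of the greedy rule in this limit. The next section determines its threshold in a different one.

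## 4 Saliency in Wide Hierarchies

Now hold the depth fixed, and let each lowest-level composition have many parts.

**Theorem 4** *Fix $\alpha$, $d\ge1$, the parameters of the first $d-1$ levels, and $\gamma\in(1/3,1/2)$. Let $b_d=N$ and $q_d=N^{-\gamma}$. As $N\to\infty$, with $n=n(N)\ge1$:*

1. *$\mathcal S_T$ is asymptotically optimal;*
2. *$\mathcal S_P$ is blind if $\limsup n/\log N<2\gamma$, and asymptotically optimal if $\liminf n/\log N>2\gamma$;*
3. *$\mathcal S_Q$ is blind if $\limsup n/N^{1-\gamma}<1$, and asymptotically optimal if $\liminf n/N^{1-\gamma}>1$.*

This reverses the experimental ranking of the three rules. Saliency needs a resolution that is exponential in the resolution needed by a fixed order. The case $d=1$ is a single composition, for which the high-resolution results of Chang et al. (2011) apply at each fixed $N$.

The explanation is that saliency gives nearly all the weight to the best-looking leaves. Their joint distribution hardly changes when a fraction $N^{-\gamma}$ of the leaves is removed. At high resolution the absent leaves are easy to identify, but they are visited last, with weights near $\exp(-N^{1-\gamma})$. The proof is in Appendix B.

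## 5 Summary and Conclusion

In these models, the resolution required by contextual parts-based testing grows with the size of the object, even when the resolution required by a template does not. In regular hierarchies it is linear in the depth for every data-independent schedule and for the highest-scoring depth-first schedule. In the wide hierarchies of Sect. 4, greedy saliency requires a power of the number of parts.

The results are asymptotic, and the constants can be small. With $b=3$ and $p=0.2$, the relation $n=\kappa_*d$ associates eight pixels with a depth of about 140. There is thus no conflict with experiments on small hierarchies. What the results exclude is a guarantee of near-optimality that is uniform in the size of the hierarchy.

## Appendix A

**Preliminaries** Let $\xi_\ell$ be independent standard normals, with density $\phi$ and distribution function $\Phi$. Draw $D$ independently from $P_0$, and set

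$$r_\ell=e^{\sqrt n\,\xi_\ell-n/2},\qquad\tilde r_\ell=r_\ell\,e^{n1\{\ell\in D\}}.$$

These are the likelihood ratios of images from $P_1$ and $P_0$, respectively, and $Er_\ell^s=e^{ns(s-1)/2}$. Put

$$K=2\sqrt{\log M},\qquad r_\pm=e^{-n/2\pm K\sqrt n}.$$

Each of the events $\{\min r_\ell<r_-\}$ and $\{\max r_\ell>r_+\}$ has probability at most $Me^{-K^2/2}=1/M$.

Each statistic we study is a strictly decreasing function of a sum $U$ over the leaves. Write $U=U(r)$, $\tilde U=U(\tilde r)$ and $\Delta=\tilde U-U$. Let $U'$ be a copy of $U$ independent of everything else. The concentration function of a random variable $X$ is

$$\operatorname{con}(X;L)=\sup_xP(x\le X\le x+L).$$

"With high probability" means with probability tending to one. We use two classical facts.

- *The Kolmogorov–Rogozin inequality* (Rogozin 1961; Esseen 1968). For independent $X_i$ and $0<\lambda_i\le L$, with $C$ an absolute constant,
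$$\operatorname{con}\Big(\sum_iX_i;L\Big)\le CL\Big(\sum_i\lambda_i^2\big(1-\operatorname{con}(X_i;\lambda_i)\big)\Big)^{-1/2}.$$
- *Galton–Watson growth* (Athreya and Ney 1972). A process with bounded offspring of mean $m>1$ survives with positive probability. The size of generation $t$, divided by $m^t$, converges almost surely, and the limit is almost surely positive on survival.

**Lemma 1** *Let $L>0$.*

(a) *For any coupling of $P_0$ and $P_1$, $\operatorname{adv}(\mathcal S)\le P(|\tilde U-U|>L)+\operatorname{con}(U;L)$.*

(b) *For the coupling above,*
$$\mathcal A_{\mathcal S}-\tfrac12P(D=\emptyset)\le P(D\ne\emptyset,\ \tilde U\le U')\le P(D\ne\emptyset,\ \Delta\le L)+P(U'-U>L).$$

(c) *Let $w_{\min}=\prod_iq_ip_i^{b_i-1}$. Suppose that $\alpha$ is fixed, $M\to\infty$, and $n-2K\sqrt n+\log w_{\min}\to\infty$. Then $\mathcal S_Q$, $\mathcal S_{\max}$ and the statistics of all deterministic schedules are asymptotically optimal.*

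*Proof* For (a), $P(\tilde U<t)$ lies between $P(U<t-L)$ and $P(U<t+L)$, up to an error of $P(|\tilde U-U|>L)$. For (b), the event $D=\emptyset$ contributes exactly $\frac12P(D=\emptyset)$ to the area, and any other contribution requires $\tilde U\le U'$.

For (c), the absent vertices are exactly those on the path to $\ell$ with probability $w_{\min}$. Hence $w_\ell\ge w_{\min}$ for every schedule. By (2), with high probability $U'\le\omega r_+$ and, if $D\ne\emptyset$,

$$\tilde U\ge\tfrac12\min\{1,(1-\alpha)w_{\min}e^nr_-\}.$$

The hypothesis says that $w_{\min}e^nr_-/r_+\to\infty$, and it implies $r_+\to0$. Now apply (b). □

The function $h(y)=\log\frac{1+ey}{1+y}$ is increasing. For $0<y\le1$, concavity of the logarithm gives $h(y)\ge\log(1+\frac{e-1}2y)\ge y\log\frac{e+1}2$. Therefore

$$h(y)>\tfrac12\min(1,y)\qquad(y>0).\tag{5}$$

**Lemma 2** *Fix a schedule and $z\ge0$. If $0\le y_\ell\le\min\{1,\,L,\,\theta_\ell e^{z\sqrt n-n/2}\}$ for every leaf, then*

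$$\operatorname{con}(U;L)\le CL\Big(\Phi(-z-1)\sum_\ell y_\ell^2\Big)^{-1/2}.$$

*Proof* Omit the leaves with $y_\ell=0$, since adding independent summands cannot increase the concentration function. Let $X_\ell=\log(1+\theta_\ell r_\ell)$. As $n\ge1$, its values on $\{\xi_\ell\le z\}$ and $\{\xi_\ell\ge z+1\}$ differ by at least $h(y_\ell)>y_\ell/2$. Thus $1-\operatorname{con}(X_\ell;y_\ell/2)\ge\Phi(-z-1)$, and the Kolmogorov–Rogozin inequality applies. □

The next lemma uses an embedded branching process, as in the theory of branching random walks (Biggins 1977). The minima defining $\mu$ and $\nu$ are analogous to the free energy of a polymer on a tree (Derrida and Spohn 1988).

**Lemma 3** *In the setting of Theorem 1, use the schedule of $\mathcal S_P$ and fix $s>0$.*

(a) *At least $e^{d(H(s)-o(1))}$ leaves have $\theta_\ell\ge e^{d(\Psi'(s)-o(1))}$.*

(b) *Let $0<\epsilon<H(s)+\log q$. With high probability, either $D$ is empty or it contains at least $e^{d(H(s)+\log q-\epsilon)}$ leaves with $\theta_\ell\ge e^{d(\Psi'(s)-\epsilon)}$.*

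*Proof* The distribution $c_j^se^{-\Psi(s)}$ on $\{1,\dots,b\}$ has entropy $H(s)$, and under it $\log c_j$ has mean $\Psi'(s)$. Take the addresses whose letter frequencies are a rounding of this distribution. Stirling's formula and (2) give (a).

The same count gives, for a sufficiently large fixed $m$, a set $W$ of words of length $m$ such that

$$\prod_{i=1}^mc_{a_i}\ge e^{m(\Psi'(s)-\epsilon/2)}\quad(a\in W),\qquad q^m|W|\ge e^{m(H(s)+\log q-\epsilon/2)}>1.$$

Realize the absent vertices, for all $d$ at once, as a Galton–Watson tree with offspring distribution $\mathrm{Bin}(b,q)$. Let $N_k$ be its size at depth $k$. Starting from any absent vertex, the absent descendants reached by concatenating words of $W$ form a Galton–Watson process of mean $q^m|W|$. Its normalized size has a positive limit with some probability $\eta>0$.

If this happens for some absent vertex at depth $k$, then the required leaves exist for all sufficiently large $d\equiv k\pmod m$. Along this residue class, the upper limit of the failure probability is therefore at most $E[(1-\eta)^{N_k}1\{N_k>0\}]$. This tends to zero as $k\to\infty$, because almost surely $N_k$ either vanishes eventually or tends to infinity. □

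**Proof of Theorem 1**

*The threshold.* We have $\Lambda(0)=\log b>0$ and $\tilde\Lambda(0)=\log bq>0$. So both minima are attained, at points bounded away from zero when $\kappa$ is bounded, and $\mu$ and $\nu$ are continuous. Moreover,

$$\nu-\frac\kappa2=\min_{0<s\le2}\Big[\frac{\Psi(s)}s+\frac{\kappa(s-2)}2\Big],\qquad\mu-\frac\kappa2=\min_{0<s\le1}\Big[\frac{\Psi(s)+\log q}s+\frac{\kappa s}2\Big].$$

The first is nonincreasing in $\kappa$ and the second is strictly increasing, so $\mu-\nu$ is strictly increasing. It tends to infinity, since $\mu(\kappa)\ge\mu(0)+\kappa/2$ and

$$\nu(\kappa)\le\Lambda(1)=\log\rho<0.$$

Finally, $\Psi(s)>s\log q$ gives $\mu(0)\le\log(q\rho)<\log q<\nu(0)$. Thus $\kappa_*$ exists, is unique, and is positive.

Define

$$I(s)=\Lambda(s)-s\Lambda'(s)=H(s)-\frac{\kappa s^2}2,\qquad\tilde I(s)=\tilde\Lambda(s)-s\tilde\Lambda'(s)=I(s)+\log q.$$

Strict convexity of $\Lambda$ makes $I$ strictly decreasing, and $(\Lambda(s)/s)'=-I(s)/s^2$. So $I$ is positive to the left of the minimizer of $\Lambda(s)/s$, and vanishes at the minimizer unless that point is $2$. The same holds for $\tilde I$, with endpoint $1$. As $s$ increases to the respective minimizer, it follows that

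$$I(s)>0,\quad\Lambda'(s)+\tfrac12I(s)\to\nu;\qquad\tilde I(s)>0,\quad\tilde\Lambda'(s)+\tilde I(s)\to\mu.\tag{6}$$

For parts 1 and 2 we may pass to a subsequence on which $n/d\to\kappa\in[0,\infty]$. Lemma 1(c) covers $\kappa=\infty$, so assume that $\kappa$ is finite.

*Part 1.* Choose $x$ with $\mu<x<\nu$. We have $0\le\Delta\le\sum_{\ell\in D}\theta_\ell e^nr_\ell$. For $0<s\le1$, subadditivity and (2) give

$$E\Delta^s\le\omega^sq^de^{d\Psi(s)}e^{ns(s+1)/2}=e^{d(\tilde\Lambda(s)+o(1))}.$$

Markov's inequality at the minimizing $s$ shows that $P(\Delta>e^{dx})\to0$.

By (6), choose a new $s$ with $I(s)>0$ and $x<\Lambda'(s)+I(s)/2<0$. Apply Lemma 2 with $z=s\sqrt n$. On the leaves of Lemma 3(a) we can take a common value $y_\ell=y=e^{d(\Lambda'(s)+o(1))}\le1$, and elsewhere we take $y_\ell=0$. Let $L=\max(e^{dx},y)$. Since $\Phi(-z-1)=e^{-d(\kappa s^2/2+o(1))}$,

$$\operatorname{con}(U;L)\le L\,e^{-d(\Lambda'(s)+I(s)/2+o(1))}\to0.$$

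Lemma 1(a) shows that $\mathcal S_P$ is blind.

*Part 2.* Choose $x$ with $\nu<x<\min(\mu,0)$. The difference $U'-U$ is a sum of independent symmetric variables $X'_\ell-X_\ell$. Condition on their absolute values and apply Jensen's inequality. For $0<s\le2$, this gives

$$E|U'-U|^s\le E\Big(\sum_\ell(X'_\ell-X_\ell)^2\Big)^{s/2}\le2\sum_\ell E(\theta_\ell r_\ell)^s\le e^{d(\Lambda(s)+o(1))}.$$

Hence $P(U'-U>e^{dx})\to0$.

By (6), choose a new $s$, and then $\epsilon>0$, with $\tilde I(s)>2\epsilon$ and $\tilde\Lambda'(s)+\tilde I(s)-4\epsilon>x$. Given $D$, each leaf supplied by Lemma 3(b) independently satisfies $\xi_\ell\ge s\sqrt n$ with probability $e^{-d(\kappa s^2/2+o(1))}$. By Chebyshev's inequality, with high probability either $D=\emptyset$ or at least $e^{d(\tilde I(s)-2\epsilon)}$ of these leaves do so.

Each such leaf has $\theta_\ell\tilde r_\ell\ge e^{d(\tilde\Lambda'(s)-2\epsilon)}$ and contributes at least $h(\theta_\ell\tilde r_\ell/e)$ to $\Delta$. By (5), for large $d$,

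$$\Delta\ge\frac1{2e}\min\big\{1,e^{d(\tilde\Lambda'(s)+\tilde I(s)-4\epsilon)}\big\}>e^{dx}.$$

Lemma 1(b) now applies.

*Part 3.* Since $bq>\sqrt b$, Galton–Watson growth gives $P(0<|D|\le A\sqrt M)\to0$ for every fixed $A$. For the template, take $U=\sum_\ell\log r_\ell$. Then $\Delta=n|D|$ and $U'-U\sim N(0,2nM)$. Apply Lemma 1(b) with $L=An\sqrt M$, and let $A\to\infty$.

For $\mathcal S'_P$ we have $U=\sum_\ell\log(1+\vartheta r_\ell)$, where the common prior odds $\vartheta$ tend to zero. The variance of $U$ is at most $\vartheta^2e^nM$. By (5), each absent leaf with $\xi_\ell\ge0$ adds at least $\vartheta e^{-n/2}/2$ to $\Delta$. With high probability at least $|D|/3$ absent leaves have $\xi_\ell\ge0$. For fixed $n$, apply Lemma 1(b) with $L=A\vartheta\sqrt M$, and let $A\to\infty$. □

**Proof of the Proposition** Work under $P_0$. For an internal vertex $v$, let $R_v$ be the event that $v$ is absent and every earlier vertex outside its subtree is present. Given $R_v$, all children of $v$ are present with probability $p^b$. Thus $w_v=p^bP_0(R_v)$. With the remaining probability $\rho$, the first absent vertex is a strict descendant of $v$.

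Let $t_j$ be the probability that the first absent vertex has depth at least $j$. Subtrees rooted at depth $j$ are disjoint, so for $j<d$,

$$t_{j+1}\ge\rho\sum_{v\text{ at depth }j}P_0(R_v)=\frac{\rho}{p^b}(t_j-t_{j+1}).$$

Hence $t_{j+1}\ge\rho t_j$, and $\sum_\ell w_\ell=t_d\ge\rho^d$.

For the second bound, we compare the parameters $p$ and $p^2$ under the same schedule. Fix a leaf $\ell$, and let $F$ be the set of vertices before it. This set contains no ancestor of $\ell$. For a nonroot vertex $u$, let $y_u(p)$ be the probability that all vertices of $F$ in the subtree rooted at $u$ are present, given that the parent of $u$ is absent. Then

$$y_u(p)=p+q\,m_u(p),\qquad m_u(p)=1\{u\notin F\}\prod_{u'\text{ child of }u}y_{u'}(p).$$

For $0\le m\le1$,

$$(p+qm)^2=p^2+2pqm+q^2m^2\ge p^2+(1-p^2)m^2.$$

Induction from the leaves gives $y_u(p)^2\ge y_u(p^2)$. Also $w_\ell(p)=q^d\prod_uy_u(p)$, where $u$ ranges over the siblings of $\ell$ and of its ancestors. Therefore

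$$\sum_\ell\frac{w_\ell(p)^2}{q^{2d}}\ge\sum_\ell\frac{w_\ell(p^2)}{(1-p^2)^d}\ge\Big(\frac{1-p^{2b}}{1-p^2}\Big)^d=\sigma^d,$$

where the second inequality is the first bound at parameter $p^2$.

For a depth-first schedule, $\sum_\ell w_\ell^s=(\sum_jc_j^s)^d$. This gives equality at $s=1$ and $s=2$. □

**Proof of Theorem 2** By conditioning, we may assume that the schedule is deterministic. Use $\log(1+e^ny)\le e^n\log(1+y)$, Jensen's inequality and (2) to obtain

$$E|\Delta|\le q^de^n\sum_\ell\log(1+\theta_\ell)\le\delta\doteq q^de^n\log(1/\alpha).$$

In Lemma 2 take $z=0$ and $y_\ell=(1-\alpha)w_\ell e^{-n/2}$. Since $w_\ell\le q^d$, we have $y_\ell\le\delta$. By (4),

$$\Big(\sum_\ell y_\ell^2\Big)^{1/2}\ge V\doteq(1-\alpha)e^{-n/2}q^d\sigma^{d/2}.$$

For every $L\ge\delta$, Lemma 1(a) gives $\operatorname{adv}(\mathcal S_\pi)\le\delta/L+CL/V$. If $\delta\le V$, take $L=\sqrt{\delta V}$. Otherwise use $\operatorname{adv}\le1$. In both cases the advantage is at most an absolute constant times $\sqrt{\delta/V}$, which is the stated bound. □

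## Appendix B

**Data-Dependent Orders** The summands of $U$ are now dependent, so Lemma 2 is unavailable. We replace it with the observation that the leaf visited first remains first when its appearance improves. The argument resembles the hazard-rate bound for Gaussian maxima of Chernozhukov et al. (2015).

**Lemma 4** *Compute $U_v(\theta)$ by the rule of either $\mathcal S_Q$ or $\mathcal S_{\max}$, and let $\theta_*$ be the odds assigned to the first leaf visited below $v$. Under $P_1$,*

$$\operatorname{con}(U_v(\theta);L)\le\frac1M+\frac{2(K+1)L}{\min(1,\theta_*r_-)}.$$

*Proof* Fix a leaf $\ell$ below $v$, and fix the data at all other leaves. We claim that the values of $\xi_\ell$ for which $\ell$ is first form a half-line extending to $-\infty$, with an endpoint $\tau\in[-\infty,\infty]$. We also claim that on this half-line

$$U_v(\theta)=\log(1+\theta_*r_\ell)+\text{constant}.\tag{7}$$

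For the greedy rule, use induction on the height of $v$. If $\ell$ is first, lowering $\xi_\ell$ lowers the value at $f_1(\theta)$ of the child containing $\ell$. That child remains the first choice, and the later choices involve only the other children.

For the exhaustive rule, note that $f_j(\theta)$ is strictly increasing in $\theta$ and strictly decreasing in $j$. Hence $\theta_*$ exceeds the odds at every other address. Lowering $\xi_\ell$ reduces the sums for all orders that put $\ell$ first by the same amount, and reduces all other sums by strictly less. This proves both claims. It also shows that the first leaf is almost surely unique.

Given the other data and the event that $\ell$ is first, $\xi_\ell$ has density $\phi(x)/\Phi(\tau)$ on $x<\tau$. For $-K\le x<\tau$, the usual bound on Mills' ratio gives

$$\frac{\phi(x)}{\Phi(\tau)}\le\frac{\phi(x)}{\Phi(x)}\le\frac{\phi(K)}{\Phi(-K)}\le K+1.$$

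On the same range, the derivative of (7) with respect to $\xi_\ell$ is at least $\frac12\min(1,\theta_*r_-)$. So the conditional probability that $\xi_\ell\ge-K$ and $U_v(\theta)$ lies in a given interval of length $L$ is at most $2(K+1)L/\min(1,\theta_*r_-)$. Average over the other data and the identity of the first leaf, and add $P(\min_\ell\xi_\ell<-K)\le1/M$. □

**Proof of Theorem 3** For $\mathcal S_{\max}$, the sum $U$ is a minimum of increasing functions of $r$, so $\Delta\ge0$. Bound $\tilde U$ from above by using the order that is optimal for $r$. That order is independent of $D$, so

$$E(\Delta\mid r)\le q^de^nU.$$

Comparison with a fixed order gives $EU\le\omega\rho^d$. Take $L=d\,\omega(q\rho)^de^n$, so that $P(\Delta>L)\le1/d$. At the root, $\theta_*\ge(1-\alpha)q^d$. Lemma 4 gives

$$\operatorname{con}(U;L)\le b^{-d}+O(d^{3/2})\,\rho^d\exp\Big(\frac{3n}2+2\sqrt{nd\log b}\Big)\to0.$$

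Part 1 follows from Lemma 1(a).

For part 2, equations (1) and (2) give

$$\log(\mathcal S_\pi/\alpha)=\sum_\ell\big[\log(1+\theta_\ell)-\log(1+\theta_\ell r_\ell)\big].$$

Every depth-first schedule has $\sum_\ell\theta_\ell\le\omega\rho^d$. Under either hypothesis, with high probability all the likelihood ratios are at most $e^nr_+=e^{o(d)}$. On that event, $|\log(\mathcal S_\pi/\alpha)|\le\omega\rho^de^{o(d)}\to0$ for all these schedules at once. □

**Proof of Theorem 4** Write $q=N^{-\gamma}$ and $p=1-q$. Call the vertices at depth $d-1$ *groups*. There is a fixed number $B$ of them, and $M=BN$. Constants below may depend on $\alpha$ and on the upper levels. With high probability, every absent group has between $qN/2$ and $2qN$ absent leaves. Fix $\epsilon\in(0,1)$.

*Part 1.* Since $qN/\sqrt M\to\infty$, the template argument in Theorem 1 applies.

*Part 2.* Put $\lambda=\log(1/q)$. By (2), the odds at the $j$th leaf of any group are within constant factors of $qp^{j-1}$.

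Suppose that $n\ge(2+\epsilon)\lambda$. In an absent group, the position $j$ of the first absent leaf has $qj$ bounded in probability. At that leaf, $\theta_\ell\tilde r_\ell$ is of order $qp^{j-1}e^{n/2+\sqrt n\xi_\ell}$, which tends to infinity in probability. Since $EU'\le\omega$, Lemma 1(b) gives asymptotic optimality.

Suppose instead that $n\le(2-\epsilon)\lambda$. The first $\lfloor1/q\rfloor$ leaves of a group have $\theta_\ell\ge cq$, for a constant $c\in(0,1)$. Put $y=cqe^{n/2}\le1$ and $L=ye^{\epsilon\lambda/8}$. Lemma 2, applied to these leaves with $z=\sqrt n$, gives

$$\operatorname{con}(U;L)\le e^{\epsilon\lambda/8-\epsilon\lambda/4+o(\lambda)}\to0.$$

For $0<s\le1$ we have $1-p^s\ge sq$, so

$$E\Delta^s\le Cq\sum_j(qp^{j-1})^se^{ns(s+1)/2}\le\frac Cs\,q^se^{ns(s+1)/2}.$$

Taking $s=\epsilon/16$ gives $P(\Delta>L)=O(e^{\lambda s^2-s\epsilon\lambda/8})\to0$. Lemma 1(a) shows that $\mathcal S_P$ is blind.

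*Part 3.* We have $\log(1/w_{\min})=(1+o(1))qN$. Lemma 1(c) therefore gives asymptotic optimality when $n\ge(1+\epsilon)qN$.

Now suppose that $n\le(1-\epsilon)qN$. Since $\gamma>1/3$, we can choose

$$J=\lceil N^\beta\rceil,\qquad\frac{1+\gamma}2<\beta<2\gamma<1.$$

We will construct a new coupling in which the $J$ best-looking leaves of each group have the same likelihood ratios in both images.

Consider the scores $(\log r_\ell+n/2)/\sqrt n$. In a present group they are iid with density $\phi$. In an absent group they are iid with density $\phi g$, where

$$g(x)=p+qe^{\sqrt nx-n/2},\qquad|g(x)-1|\le q\quad(x\le0).$$

For large $N$, choose $x_0<0$ with $\Phi(x_0)=\eta\doteq2J/N$. Replace every score above $x_0$ with a single symbol. The $\chi^2$ divergence of the absent-group law of one censored score from its present-group law is at most

$$q^2\eta+\frac{(q\eta)^2}{1-\eta}\le2q^2\eta.$$

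For all $N$ scores it is at most $e^{4q^2J}-1$, which tends to zero. Hence the total variation distance tends to zero. With high probability at least $J$ scores are uncensored. We can therefore draw the group states from $P_0$, and couple the two images group by group, so that with high probability the $J$ smallest likelihood ratios agree in every group.

Next we bound the effect of the other leaves. Within a group $v$, the greedy rule sorts the ratios in increasing order, whatever the value of $\theta$:

$$U_v(\theta)=\sum_{j=1}^N\log\big(1+f_j(\theta)r_{(j)}\big).$$

With high probability, in both images and all groups, $r_{(j)}\le r_+$ for $j\le N-2qN$, and $r_{(j)}\le e^nr_+$ for all $j$. Since $f_j(\theta)\le\theta qp^{j-1}$, it follows that for every group and all $\theta\le\omega$,

$$|\tilde U_v(\theta)-U_v(\theta)|\le L\doteq\omega r_+\big(p^J+p^{N-2qN-1}e^n\big).\tag{8}$$

For large $N$,

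$$L/r_-\le\omega e^{2K\sqrt n}\big(e^{-qJ}+e^{-\epsilon qN/2}\big).$$

Here $K\sqrt n=O(N^{(1-\gamma)/2}\sqrt{\log N})$, which is negligible compared with both $qJ$ and $qN$. Thus $L/r_-$ tends to zero faster than any power of $N$.

It remains to control the choices above the groups. For vertices of depth at most $d-1$, the recursion (3) can involve only a fixed finite set of pairs $(v,\theta)$. This set is independent of $N$ and of the data. Each pair has $\theta\le\omega$ and $\theta_*\ge cq$, for some constant $c>0$. Lemma 4 gives

$$\operatorname{con}(U_v(\theta);4BL)\to0\tag{9}$$

for all of them.

Siblings have independent data under $P_1$. By (9), with high probability every two siblings $u,u'$ at these depths satisfy $|U_u(\theta)-U_{u'}(\theta)|>2BL$ at every relevant $\theta$. On this event, use (8) and induct upward from the groups. At each vertex $v$ above the groups, the greedy rule makes the same choices in both images, and $|\tilde U_v(\theta)-U_v(\theta)|$ is at most $L$ times the number of groups below $v$.

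In particular, $|\tilde U-U|\le BL$ with high probability. Lemma 1(a), together with (9) at the root, shows that $\mathcal S_Q$ is blind. □

## References

Arias-Castro, E., Candès, E. J., Helgason, H., & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, *36*, 1726–1757.

Asch, S. E. (1946). Forming impressions of personality. *Journal of Abnormal and Social Psychology*, *41*, 258–290.

Athreya, K. B., & Ney, P. E. (1972). *Branching processes*. Berlin: Springer.

Biggins, J. D. (1977). Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, *14*, 630–636.

Chang, L.-B., Jin, Y., Zhang, W., Borenstein, E., & Geman, S. (2011). Context, computation, and optimal ROC performance in hierarchical models. *International Journal of Computer Vision*, *93*, 117–140.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, *162*, 47–70.

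Derrida, B., & Spohn, H. (1988). Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics*, *51*, 817–840.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *9*, 290–308.

Jain, V., Koehler, F., Liu, J., & Mossel, E. (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. In *COLT*. arXiv:1905.10031.

Janson, S., & Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability*, *32*, 2630–2649.

Kesten, H., & Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, *37*, 1463–1481.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications*, *6*, 97–99.

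Singh, A., Nowak, R. D., & Calderbank, R. (2010). Detecting weak but hierarchically-structured patterns in networks. arXiv:1003.0205.

Zhang, W. (2009). *Statistical inference and probabilistic modeling in compositional vision*. PhD thesis, Brown University.
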